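# A Liouville theorem for convex functions of several variables associated with second-order and symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a Euclidean Jordan algebra whose cone of squares is not polyhedral, such as the algebra of the second-order cone (SOC) in $\mathbb R^n$, $n\ge3$, or let $V$ be the self-adjoint part of a noncommutative unital $C^*$-algebra. We prove that a map $V^m\to V$ which is cone-convex on the whole space, and agrees with a scalar function on commuting tuples, is a polynomial of degree at most two. No smoothness, invariance, or compatibility with larger algebras is assumed. We list all such maps for the SOC and for real symmetric and complex Hermitian matrices. In Euclidean Jordan algebras without summands of rank one, convexity near the origin already forces a second-order expansion there. A noncommutative polynomial of degree less than $2n$ that is convex near the origin on $n\times n$ Hermitian matrices has degree at most two, and the bound $2n$ is sharp. Finally, a proper cone admits a cone-convex complementarity function with a Lipschitz error bound near the origin if and only if it is polyhedral. On nonpolyhedral symmetric cones the best Hölder exponent is $1/2$.

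*Keywords:* Second-order cone; Symmetric cone; Convex function; Matrix convexity; Complementarity function

*Mathematics Subject Classifications:* 26B25; 17C20; 47A63; 90C33

## 1. Introduction

Write the points of $\mathbb R^n$ as $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}$. The second-order cone
$$\mathcal K^n=\{(x_0,\bar x):\|\bar x\|\le x_0\}$$
orders $\mathbb R^n$, with $x\preceq y$ meaning $y-x\in\mathcal K^n$. Vectors $x_1,\dots,x_m$ *commute* if $\bar x_1,\dots,\bar x_m$ are multiples of one unit vector $u$. They then have a joint spectral decomposition $x_i=\lambda_{i1}c_1+\lambda_{i2}c_2$ with $c_k=\frac12(1,(-1)^ku)$, and a function $f:\mathbb R^m\to\mathbb R$ acts on them by
$$f^{\rm soc}(x_1,\dots,x_m)=\sum_k f(\lambda_{1k},\dots,\lambda_{mk})\,c_k. \tag{1}$$
For $m=1$ this defines a map on all of $\mathbb R^n$. For $m\ge2$ and $n\ge3$ it prescribes values only on a set of measure zero, and an extension has to be chosen. The Fischer–Burmeister function $(x^2+y^2)^{1/2}-x-y$ is one such choice.

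Chen [2] introduced SOC-convex functions and tested the functions used in complementarity algorithms. He found that $|t|$, $[t]_+$, the CHKS smoothing function, the Fischer–Burmeister function and its positive part all lose their convexity on the SOC. This raises two questions. Which functions of several variables have a convex extension at all? And can any complementarity function for the SOC, however it is constructed, be both convex and well conditioned?

The case of one variable is well understood. After the work in [3], Pan, Chiang and Chen [15] identified the continuous SOC-convex functions with the matrix convex functions of order two. On the whole line these are quadratic, by the criterion of Hansen and Tomiyama [5]. See [7,8] for higher orders and [18] for $C^*$-algebras. Restriction to lines therefore constrains the scalar function $f$, but it does not determine an extension on noncommuting tuples.

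For noncommuting variables, Helton and McCullough [9] proved that matrix convex polynomials have degree at most two. Helton, Pascoe, Tully-Doyle and Vinnikov [10] extended this to entire noncommutative functions, and Pascoe and Tully-Doyle [16] proved automatic analyticity of locally bounded matrix convex noncommutative functions. These results need convexity only locally. On the other hand, they concern families of maps, one for each matrix size, that respect direct sums and unitary conjugation, and their proofs pass to large matrices. None of this structure is available on a fixed second-order cone.

In this article we show that, for globally convex maps, none of it is needed. On any one nonpolyhedral symmetric cone, and in any one noncommutative unital $C^*$-algebra, **every globally convex extension of a scalar function is a polynomial of degree at most two** (Theorem 3.1). On the SOC, convexity forces the conformal Killing equation of Minkowski space in each variable. Thus the contrast between $n=2$ and $n\ge3$ in the examples of [2] is the one familiar from Liouville's theorem on conformal maps.

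Section 3 also contains a local version for Euclidean Jordan algebras without summands of rank one. In section 4 we determine all globally convex extensions on the SOC and on real and complex matrices. We also find the exact matrix size at which the Helton–McCullough theorem holds near the origin. Section 5 answers the second question.

Throughout, $\mathbf x=(x_1,\dots,x_m)$ denotes a tuple, and $h^{[i]}$ is the tuple with $h$ in place $i$ and zeros elsewhere. We put $\Delta_{\mathbf h}F(\mathbf x):=F(\mathbf x+\mathbf h)-F(\mathbf x)$. A map between real vector spaces is *quadratic* if it has the form $a+L(\mathbf x)+B(\mathbf x,\mathbf x)$ with $L$ linear and $B$ bilinear, possibly zero. The real symmetric and complex Hermitian $n\times n$ matrices are denoted by $\mathcal S^n$ and $\mathcal H^n$. The constant $C$ may change from line to line.

## 2. Jordan product, states and related properties

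We treat two settings together.

**(J)** $V$ is a Euclidean Jordan algebra with unit $e$, cone of squares $\mathcal K$, and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. A tuple *commutes* if its members share a Jordan frame. The SOC is the case $x\circ y=(x^Ty,\ x_0\bar y+y_0\bar x)$.

**(C)** $V$ is the self-adjoint part of a $C^*$-algebra with unit $e$, positive cone $\mathcal K$, and product $x\circ y=(xy+yx)/2$. Commuting has its usual meaning.

For a continuous $f$ and a commuting tuple $\mathbf x$, the joint functional calculus $f^V(\mathbf x)$ is defined as in (1) in case (J), and by Gelfand theory in case (C).

We call $V$ *abelian* if $\mathcal K$ is polyhedral in case (J), or if the algebra is commutative in case (C). We say that $V$ has *no abelian part* if it has no simple summand of rank one, respectively no nonzero commutative closed ideal. This holds for $\mathcal K^n$ with $n\ge3$, and for $\mathcal S^n$ and $\mathcal H^n$ with $n\ge2$.

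A *state* is a linear functional $\sigma$ that is nonnegative on $\mathcal K$ and has $\sigma(e)=1$. We put
$$N_\sigma:=\{h\in V:\sigma(h^2)=0\}.$$
In case (J) the pure states are the functionals $\langle c,\cdot\rangle$ with $c$ a primitive idempotent. Multiplication by $c$ gives the orthogonal Peirce decomposition $V=\mathbb Rc\oplus V(c,\frac12)\oplus V(c,0)$, and squares of elements of $V(c,\frac12)$ lie in $\mathbb Rc\oplus V(c,0)$. In case (C) the pure states are the vector states of irreducible representations.

We call a pure state *abelian* if $V(c,\frac12)=0$, respectively if the representation has dimension one. The following facts are standard; see [4,13].

**Property 2.1**

(a) The pure states separate points, and abelian pure states are multiplicative.

(b) If $V$ is not abelian, it has a nonabelian pure state. If $V$ has no abelian part, the nonabelian pure states separate points.

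(c) For every state $\sigma$, the set $N_\sigma$ is a subspace. For $h\in N_\sigma$, $x\in V$ and continuous $f$, we have $\sigma(h\circ x)=0$ and $\sigma(f^V(h))=f(0)$.

For (b) in case (C), note that the common kernel of the irreducible representations of dimension at least two is a commutative ideal. Part (c) follows from the Cauchy–Schwarz inequality and from the fact that the spectral measure of $h$ in the state $\sigma$ is concentrated at $0$.

The next two lemmas reduce the geometry near a pure state to that of $\mathcal S^2$, whose cone is isomorphic to $\mathcal K^3$. We write $v_\theta:=(\cos\theta,\sin\theta)^T$ and $q_\theta:=v_\theta v_\theta^T$.

**Lemma 2.1** *In case (J), let $c$ be a primitive idempotent and let $w\in V(c,\frac12)$ satisfy $\|w\|^2=2$. Put $c':=w^2-c$. Then*
$$\iota\begin{bmatrix}a&b\\ b&d\end{bmatrix}:=ac+bw+dc'$$
*is a trace-preserving, hence isometric, Jordan homomorphism $\mathcal S^2\to V$.*

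*Proof* Since $\langle c,w^2\rangle=\langle c\circ w,w\rangle=1$, we have $c\circ w^2=c$. The Jordan identity $w^2\circ(w\circ c)=w\circ(w^2\circ c)$ then gives $w^3=w$. Hence
$$c'^2=c',\qquad c\circ c'=0,\qquad c\circ w=c'\circ w=w/2,\qquad w^2=c+c',$$
which is the multiplication table of $\mathcal S^2$. Finally, $\operatorname{tr}c'=\|w\|^2-1=1$ and $\operatorname{tr}w=2\langle c,w\rangle=0$. ■

**Lemma 2.2** *Let $\omega$ be a nonabelian pure state and let $h\in V$. There are states $\omega_0=\omega,\omega_1,\dots,\omega_6$ with the following properties.*

(a) *For distinct $j,k,l\in\{1,\dots,6\}$, the state $\omega$ is a linear combination of $\omega_j,\omega_k,\omega_l$, with coefficients depending only on $j,k,l$.*

(b) *For distinct $j,k\in\{1,\dots,6\}$, we have $h\in N_{\omega_0}+N_{\omega_j}+N_{\omega_k}$. In case (J) the three summands can be chosen of norm at most $C\|h\|$, with $C$ absolute.*

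*Proof* For any three angles that are distinct modulo $\pi$, the matrices $q_\theta$ form a basis of $\mathcal S^2$, and so do the matrices $I-q_\theta$. It is therefore enough to find a linear map $\iota:\mathcal S^2\to V$ and states $\sigma_\theta$, depending linearly on $q_\theta$, such that
$$\sigma_0=\omega,\qquad \iota(I-q_\theta)\in N_{\sigma_\theta},\qquad h\in\iota(\mathcal S^2)+N_\omega. \tag{2}$$
We then take $\omega_j:=\sigma_{j\pi/7}$.

In case (J), let $\omega=\langle c,\cdot\rangle$. Since $V(c,\frac12)\ne0$, we can write $h=ac+bw+h_0$ with $w$ as in Lemma 2.1 and $h_0\in V(c,0)\subseteq N_\omega$. Take $\iota$ from that lemma and $\sigma_\theta:=\langle\iota(q_\theta),\cdot\rangle$. Then (2) holds. The norm bound follows because $\iota$ is isometric and the Peirce decomposition is orthogonal.

In case (C), let $\omega$ be given by a unit vector $\xi$ in an irreducible representation $\varpi$. Write $\varpi(h)\xi=a\xi+b\eta$, where $a,b$ are real and $\eta\perp\xi$ is a unit vector. Kadison's transitivity theorem [13, section 5.4] states that, on any finite-dimensional subspace, a bounded self-adjoint operator agrees with $\varpi(z)$ for some $z\in V$. Apply it to a basis of $\mathcal S^2$. This gives a linear map $\iota$ such that $\varpi(\iota(y))$ acts on the span of $\xi,\eta$ by the matrix $y$. Let $\sigma_\theta$ be the vector state of $\xi\cos\theta+\eta\sin\theta$. The space $N_{\sigma_\theta}$ consists of the elements that annihilate this vector, so (2) holds. ■

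We now use the classical device of removing the terms of a functional equation by successive differences, as in the proof of the Darmois–Skitovich theorem [14].

**Lemma 2.3** *Let $F:V^m\to V$ be any map, let $\omega$ be a nonabelian pure state, and let $h\in V$. Then $\Delta_{h^{[i]}}^3(\omega F)(\mathbf x)$ is a linear combination of terms*
$$\Delta_{z^{[i]}}(\sigma F)(\mathbf y),\qquad \sigma\text{ a state},\quad z\in N_\sigma.$$
*The number of terms and the coefficients are bounded by absolute constants. In case (J), every term has $\|z\|+\|\mathbf y-\mathbf x\|\le C\|h\|$.*

*Proof* We omit the superscript $[i]$. By Lemma 2.2(b),
$$h=a_0+a_1+a_2=b_0+b_3+b_4=d_0+d_5+d_6,$$
where a vector with subscript $j$ lies in $N_{\omega_j}$. The operator $\Delta_{a+b}$ is the sum of $\Delta_a$ and a translate of $\Delta_b$. Hence $\Delta_h^3(\omega F)$ is a sum of 27 translates of functions $\Delta_{a_j}\Delta_{b_k}\Delta_{d_l}(\omega F)$.

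If one of $j,k,l$ is zero, keep that difference and expand the other two. Otherwise $j,k,l$ are distinct, and we replace $\omega$ by a combination of $\omega_j,\omega_k,\omega_l$. In each of the three resulting terms, keep the difference whose subscript matches the state and expand the other two. ■

## 3. Cone-convex functions of several variables

In this section we prove the main theorem and its local counterpart.

**Definition 3.1** Let $F$ be a map from a convex subset of $V^m$ to $V$.

(a) $F$ is *$\mathcal K$-convex* if $F((1-t)\mathbf x+t\mathbf y)\preceq(1-t)F(\mathbf x)+tF(\mathbf y)$ for all $\mathbf x,\mathbf y$ in its domain and $0\le t\le1$.

(b) $F$ is an *extension* of a continuous function $f$ if $F(\mathbf x)=f^V(\mathbf x)$ for all commuting tuples in its domain.

Most of the argument uses much less than (b). It needs only continuous functions $f_1,\dots,f_m:\mathbb R\to\mathbb R$ such that, for each $i$ and each $h\in V$,
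$$\|F(sh^{[i]})-f_i^V(sh)\|=o(|s|)\qquad\text{as }|s|\to\infty. \tag{3}$$
Every extension defined on $V^m$ satisfies (3), with zero error.

**Proposition 3.1** *Let $F:V^m\to V$ be $\mathcal K$-convex and satisfy (3). Then*

(a) *$\sigma F(\mathbf x+\mathbf h)=\sigma F(\mathbf x)$ for every state $\sigma$, every $\mathbf x\in V^m$ and every $\mathbf h\in N_\sigma^m$;*

(b) *$\omega F$ is quadratic for every nonabelian pure state $\omega$.*

*Proof* (a) It suffices to take $\mathbf h=h^{[i]}$ with $h\in N_\sigma$. The function $G:=\sigma F$ is convex and finite, so it is continuous on finite-dimensional subspaces. By (3) and Property 2.1(c), $G(s\mathbf h)=o(|s|)$. For $0<t<1$, convexity gives
$$G(\mathbf x+\mathbf h)\le(1-t)\,G\Big(\frac{\mathbf x}{1-t}\Big)+t\,G\Big(\frac{\mathbf h}{t}\Big).$$
Letting $t\to0$, we obtain $G(\mathbf x+\mathbf h)\le G(\mathbf x)$. The same argument applies to $-\mathbf h$, so equality holds.

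(b) Let $G:=\omega F$. By part (a) and Lemma 2.3, $\Delta^3_{h^{[i]}}G=0$ for all $i$ and all $h\in V$. Since $G$ is continuous on lines, it is a polynomial of degree at most two on every line with direction $h^{[i]}$.

Let $W\subseteq V$ be a finite-dimensional subspace. Choose a basis $\mathbf b_1,\dots,\mathbf b_N$ of $W^m$ consisting of tuples of the form $h^{[i]}$. The function $g(t):=G(\sum_j t_j\mathbf b_j)$ has degree at most two in each $t_j$ separately. By Lagrange interpolation it is a polynomial. Convexity gives
$$g(t)\le\frac1N\sum_jG(Nt_j\mathbf b_j)\le C(1+\|t\|^2),\qquad g(t)\ge2g(0)-g(-t).$$
Thus $|g|$ grows at most quadratically, and $g$ has total degree at most two. Since $W$ is arbitrary, $G$ is quadratic. ■

On the SOC, the state $\sigma(x)=x_0+u^T\bar x$ with $\|u\|=1$ has $N_\sigma=\mathbb R(1,-u)$. Part (a) then says that each partial derivative $D$ of $F$, where it exists, maps every light-like vector $h$ to a vector $Dh$ that is Minkowski-orthogonal to $h$. This is the conformal Killing equation mentioned in section 1.

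**Theorem 3.1** *Let $V$ be as in (J) or (C), and let $F:V^m\to V$ be $\mathcal K$-convex. Then $F$ is quadratic in each of the following cases.*

(a) *$V$ is not abelian, and $F$ is an extension of a function $f:\mathbb R^m\to\mathbb R$.*

(b) *$V$ has no abelian part, and $F$ satisfies (3).*

*Proof* It is enough to show that $\omega F$ is quadratic for a separating family of states. Indeed, the linearity of the odd part of $F$, and the identities saying that the even part minus $F(0)$ comes from a bilinear map, can be checked one state at a time. Hence (b) follows from Proposition 3.1(b) and Property 2.1(b).

For (a), choose one nonabelian pure state $\omega$. Then $f(t)=\omega F(t_1e,\dots,t_me)$ is quadratic. Now let $\chi$ be an abelian pure state. It is multiplicative, so $x_i-\chi(x_i)e\in N_\chi$. Proposition 3.1(a) gives
$$\chi F(\mathbf x)=f(\chi(x_1),\dots,\chi(x_m)),$$
which is quadratic. Together with Proposition 3.1(b), this covers all pure states. ■

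The following example shows the role of each hypothesis.

**Example 3.1**

(a) If $V$ is abelian, all tuples commute, and $f^V$ is $\mathcal K$-convex for every convex $f$. This includes $\mathcal K^2$.

(b) The map $x\mapsto\|x\|e$ is $\mathcal K$-convex and not quadratic. Hence $o(|s|)$ cannot be replaced by $O(|s|)$ in (3).

(c) Convexity in each variable separately is not enough. For $\mathcal K^n$ with $n\ge3$, the map $(x,y)\mapsto\|\bar x\wedge\bar y\|\,e$ is separately convex and extends $f=0$, but it is not a polynomial.

(d) The theorem fails on smaller domains, since $x\mapsto x^{-1}$ is SOC-convex on $\operatorname{int}\mathcal K^n$ [2, Proposition 3.3].

Although (d) excludes a local form of Theorem 3.1, the proof leaves a local estimate. Smoothness of SOC functions was asked about in [2]. The next result gives second-order regularity of convex maps in all directions, including the noncommuting ones.

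**Theorem 3.2** *Let $V$ be a Euclidean Jordan algebra with no abelian part. Let $F$ be $\mathcal K$-convex on a ball about $0$ in $V^m$, and suppose that $F(h^{[i]})=f_i^V(h)$ for small $h$, for some scalar functions $f_1,\dots,f_m$. Then there is a $\mathcal K$-convex quadratic map $Q$ such that*
$$F(\mathbf x)=Q(\mathbf x)+O\big(\|\mathbf x\|^3\log(1/\|\mathbf x\|)\big)\qquad\text{as }\mathbf x\to0.$$

*Proof* Each $f_i$ is convex, as we see by restricting to multiples of $e$. Subtracting $F(0)+\sum\beta_ix_i$ with $\beta_i\in\partial f_i(0)$, we may assume that $f_i\ge0=f_i(0)$. We proceed in three steps.

(1) *A quadratic bound.* Take $\iota$ from Lemma 2.1. Since $f_i^V(\iota(y))=\iota(f_i(y))$, the $(1,1)$ entry of $f_i(y)$ is a convex function of small $y\in\mathcal S^2$. Fix a small $\delta>0$ and let $|b|\le\delta$. The matrices
$$\begin{bmatrix}\pm b^2/\delta&b\\ b&\pm\delta\end{bmatrix}$$
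have eigenvalues $0$ and $\pm\lambda$, where $\lambda=\delta+b^2/\delta\le2\delta$. Convexity at their midpoint gives
$$f_i(b)+f_i(-b)\le\frac{b^2}{\delta\lambda}\big(f_i(\lambda)+f_i(-\lambda)\big)\le Cb^2.$$
Hence $F(\mathbf x)\preceq\frac1m\sum_i f_i^V(mx_i)\preceq C\sum_i x_i^2$ for small $\mathbf x$. Also $F(\mathbf x)\succeq-F(-\mathbf x)$. So there is $\rho>0$ such that, for every state $\sigma$,
$$|\sigma F(\mathbf x)|\le C\sum_i\sigma(x_i^2)\qquad(\|\mathbf x\|\le3\rho). \tag{4}$$

(2) *Third differences.* Let $\|\mathbf y\|\le\rho$ and let $z\in N_\sigma$ be a unit vector. The right side of (4) is constant along the line $\mathbf y+sz^{[i]}$. Thus the convex function $s\mapsto\sigma F(\mathbf y+sz^{[i]})$ is bounded in absolute value by $C\|\mathbf y\|^2$ on $[-2\rho,2\rho]$. Its Lipschitz constant on $[-\rho,\rho]$ is therefore at most $C\|\mathbf y\|^2$.

All pure states are nonabelian, and their supremum defines an equivalent norm on $V$. Lemma 2.3 now gives, for small $\mathbf x$ and $h$,
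$$\|\Delta^3_{h^{[i]}}F(\mathbf x)\|\le C(\|\mathbf x\|+\|h\|)^3. \tag{5}$$

(3) *Rescaling.* Let $T_i$ be the operator on maps that replaces the argument $x_i$ by $x_i/2$, and put
$$p(T):=(T-1)(T-\tfrac12)(T-\tfrac14),\qquad r(T):=\prod_{k=0}^{2m}(T-2^{-k}).$$
The expression $p(T_i)F(\mathbf x)$ combines the values of $F$ at points whose $i$th component is $jx_i/8$, $1\le j\le8$. This combination annihilates quadratic functions of $j$, so it is a fixed combination of third differences. By (5) it is $O(\|\mathbf x\|^3)$.

The polynomial $r(T_1\cdots T_m)$ vanishes on the grid $\{1,\frac12,\frac14\}^m$. Division with remainder shows that it lies in the ideal generated by $p(T_1),\dots,p(T_m)$. Put $a_j:=F(2^{-j}\mathbf x)$, and let $S$ denote the shift of sequences. Uniformly for $\mathbf x$ in a small ball, we obtain
$$(r(S)a)_j=O(8^{-j}),\qquad a_j=O(4^{-j}),$$
the second estimate by (4).

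We remove the factors $S-\lambda$ of $r(S)$ one at a time. Solving the recurrence forward, the factors with $\lambda<1/8$ preserve the bound $O(8^{-j})$, and the factor with $\lambda=1/8$ changes it to $O(\varepsilon_j)$, where $\varepsilon_j:=(j+1)8^{-j}$. Hence $(p(S)a)_j=O(\varepsilon_j)$.

If $\lambda>1/8$ and $d_{j+1}-\lambda d_j=O(\varepsilon_j)$, then $\lambda^{-j}d_j$ has a limit $\ell$, and $d_j=\lambda^j\ell+O(\varepsilon_j)$. We apply this with $\lambda=1,\frac12,\frac14$ in turn. The first two limits vanish because $a_j=O(4^{-j})$. Therefore
$$F(2^{-j}\mathbf x)=4^{-j}Q(\mathbf x)+O(\varepsilon_j),\qquad Q(\mathbf x):=\lim_{j\to\infty}4^jF(2^{-j}\mathbf x). \tag{6}$$

The limit $Q$ exists on all of $V^m$, is $\mathcal K$-convex, and satisfies $Q(\mathbf x/2)=Q(\mathbf x)/4$. Moreover $Q(h^{[i]})=g_i^V(h)$ for the convex function $g_i(t):=\lim_j4^jf_i(2^{-j}t)$. By Theorem 3.1(b), $Q$ is quadratic. Applying (6) on a fixed annulus gives the stated estimate. ■

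## 4. Characterization of SOC-convexity and matrix convexity

We now determine which quadratic maps occur. A quadratic map is $\mathcal K$-convex exactly when its homogeneous part of degree two takes values in $\mathcal K$.

**Lemma 4.1** *Let $V$ be nonabelian and let $F:V^m\to V$ be a $\mathcal K$-convex extension of $f$. Then $f(t)=\alpha+\sum\beta_it_i+\sum a_{ij}t_it_j$ with $(a_{ij})$ real symmetric, and*
$$F(\mathbf x)=P(\mathbf x)+\sum_{i<j}B_{ij}(x_i,x_j),\qquad P(\mathbf x):=\alpha e+\sum_i\beta_ix_i+\sum_{i,j}a_{ij}\,x_i\circ x_j. \tag{7}$$
*Each $B=B_{ij}$ is bilinear and has the following properties.*

(a) *$B(x,y)=0$ whenever $x$ and $y$ commute.*

(b) *$\sigma B(x,y)=0$ whenever $\sigma$ is a state and $x$ or $y$ lies in $N_\sigma$.*

*Proof* By Theorem 3.1, $F-P$ is quadratic. It vanishes on commuting tuples, and in particular on every $h^{[i]}$. This gives (7) and (a). Both $\sigma F$ and $\sigma P$ are invariant under translation by $N_\sigma^m$, by Proposition 3.1(a) and Property 2.1(c). This gives (b). ■

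For an alternating 3-form $\Omega$ on $\mathbb R^{n-1}$, we identify $\Omega(y,z,\cdot)$ with a vector in $\mathbb R^{n-1}$.

**Theorem 4.1** *Let $n\ge3$. The SOC-convex maps $(\mathbb R^n)^m\to\mathbb R^n$ that extend a scalar function are exactly the maps*
$$F(\mathbf x)=P(\mathbf x)+2\sum_{i<j}\big(0,\ \Omega_{ij}(\bar x_i,\bar x_j,\cdot)\big),$$
*where $P$ is as in (7), the $\Omega_{ij}$ are alternating 3-forms on $\mathbb R^{n-1}$, and*
$$\sum_{i,j}a_{ij}z_i^Tz_j+2\sum_{i<j}\Omega_{ij}(z_i,z_j,u)\ge0 \tag{8}$$
*for every unit vector $u$ and all $z_1,\dots,z_m\perp u$.*

*Proof* Let $B$ be as in Lemma 4.1. By part (a), $B(e,y)=B(x,e)=B(x,x)=0$. Hence $B(x,y)=(b(\bar x,\bar y),\gamma(\bar x,\bar y))$ with $b$ and $\gamma$ alternating.

For a unit vector $u$, let $\sigma_u(x):=x_0+u^T\bar x$. Since $(1,-u)\in N_{\sigma_u}$, part (b) gives
$$b(u,z)+u^T\gamma(u,z)=0.$$
The first term is odd in $u$ and the second is even, so both vanish. Thus $b=0$ and $w^T\gamma(y,z)$ is an alternating 3-form. This gives the stated form of $F$. Conversely, every map of this form is an extension.

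Let $z_i$ be the component of $\bar x_i$ orthogonal to $u$. The value of $\sigma_u$ on the part of $F$ of degree two equals $\sum a_{ij}\sigma_u(x_i)\sigma_u(x_j)$ plus the left side of (8). Choosing $\sigma_u(x_i)=0$ shows that (8) is necessary for convexity. Taking the $z_i$ parallel shows that (8) implies $(a_{ij})\succeq0$, so (8) is also sufficient. ■

**Example 4.1** On $\mathcal K^3$ a convex extension is unique, because $\mathbb R^2$ carries no nonzero 3-form. In general, the SOC-convex extensions of $s^2+t^2$ are the maps
$$x^2+y^2+2\big(0,\Omega(\bar x,\bar y,\cdot)\big)$$
with $|\Omega|\le1$ on orthonormal triples. These forms are the constant calibrations of degree three in the sense of Harvey and Lawson [6].

**Theorem 4.2** *Let $n\ge2$ and let $V=\mathcal S^n$ or $V=\mathcal H^n$. The $\mathcal K$-convex maps $V^m\to V$ that extend a scalar function are exactly the maps*
$$F(\mathbf x)=\alpha I+\sum_i\beta_ix_i+\sum_{i,j}a_{ij}x_ix_j, \tag{9}$$
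*where $\alpha,\beta_i\in\mathbb R$ and $(a_{ij})$ is a positive semidefinite matrix in $\mathcal S^m$ or $\mathcal H^m$, respectively.*

*Proof* Let $B$ be as in Lemma 4.1 and let $v$ be a unit vector. By part (b) of the lemma,
$$v^*B(x,y)v=b_v(xv,yv),$$
where $b_v$ is a real bilinear form on $\{\xi:v^*\xi\in\mathbb R\}$.

We claim that $b_v(\xi,\eta)=0$ whenever $\xi^*\eta$ is real. In that case the inner product is real on the real span of $v,\xi,\eta$. Choose an orthonormal basis of this span in which every coordinate of $v$ is nonzero. There are $x,y\in V$, diagonal in this basis and zero on its orthogonal complement, with $xv=\xi$ and $yv=\eta$. They commute, which proves the claim. For $V=\mathcal S^n$ we conclude that $B=0$.

Let $V=\mathcal H^n$. By the claim, $b_v(\xi,\cdot)$ is a multiple of $\operatorname{Im}(\xi^*\cdot)$ for each $\xi$. Both depend linearly on $\xi$, so the multiple can be taken independent of $\xi$. Hence there are real numbers $\kappa(v)$ such that
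$$v^*B(x,y)v=\kappa(v)\;v^*\,\mathrm i[x,y]\,v\qquad\text{for all }x,y\text{ and all }v\neq0. \tag{10}$$

Choose two pairs $(x,y)$ and $(x',y')$ with linearly independent commutators. For these pairs, write (10) as $g=\kappa q$ and $g'=\kappa q'$, where $g,q,g',q'$ are real quadratic forms in $v\in\mathbb R^{2n}$. Then $gq'=g'q$.

A nonzero traceless Hermitian matrix has rank at least two. So $q$ has real rank at least four and is an irreducible polynomial. It does not divide $q'$, so it divides $g$. Thus $\kappa$ equals a constant $\kappa_0$ on the dense set where $q\ne0$, and (10) gives $B(x,y)=\kappa_0\,\mathrm i[x,y]$ for all pairs.

In both cases $F$ has the form (9) with $(a_{ij})$ self-adjoint, and every such map is an extension. It is convex if and only if $\sum a_{ij}(x_iv)^*(x_jv)\ge0$ for all $\mathbf x$ and $v$. This holds when $(a_{ij})\succeq0$. For the converse, let the vectors $x_iv$ be arbitrary scalar multiples of one unit vector orthogonal to $v$. ■

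In particular, unitary invariance is a consequence of convexity here. Also, a function on Hermitian tuples of all sizes that respects direct sums and unitary conjugation agrees with its scalar restriction on commuting tuples. If it is convex on $(\mathcal H^n)^m$ for a single $n\ge2$, it is therefore given by (9) at all sizes up to $n$.

For polynomials, convexity near the origin is enough, once the size is large compared with the degree. The proof in [9] uses matrices large enough to separate all words up to a given length. We keep its idea of finding null vectors of the Hessian, but use staircase matrices, as in the theory of polynomial identities [1]. This gives the exact size. For one variable the threshold is due to Hansen and Tomiyama [5].

**Theorem 4.3** *Let $d\ge3$ and $m,n\ge1$. There is a self-adjoint polynomial of degree $d$ in $m$ noncommuting Hermitian variables that is convex near $0$ in $(\mathcal H^n)^m$ if and only if $d\ge2n$.*

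*Proof* Let $d\ge2n$. A smooth function $p$ is matrix convex of order $n$ on an interval if the matrix $\big(p^{(i+j)}(t)/(i+j)!\big)_{i,j=1}^n$ is positive semidefinite there ([7]; see also [8, Theorem 5.2]). For $p(t)=\sum_{j=2}^dt^j/(j-1)$, this matrix at $t=0$ is the Hilbert matrix, which is positive definite. Thus $p(x_1)$ is an example.

Now let $d<2n$, and suppose that $p$ has degree $d$ and is convex near $0$. Put $k:=\lfloor d/2\rfloor$. Restricting to an upper left corner, we may assume that $n=k+1$.

Regard a tuple $X$ as a matrix with entries $X_{rs}\in\mathbb C^m$, and let $G(X):=p(X)_{11}$. The coefficients of the words of length $d$ in $p$ define a nonzero $d$-linear form $\Lambda$ on $\mathbb C^m$. Their contribution to $G$ is
$$\sum\Lambda(X_{1r_1},X_{r_1r_2},\dots,X_{r_{d-1}1}),$$
summed over closed walks of length $d$ from $1$. Shorter words contribute shorter walks.

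Let $X$ be a small tridiagonal Hermitian tuple, and let $H$ have a single nonzero entry $h\in\mathbb R^m$, in position $(n,n)$. A closed walk from $1$ along tridiagonal positions that uses the loop at $n$ twice has length at least $2k+2>d$. Hence $D^2G(X)[H,H]=0$. The Hessian is positive semidefinite, so
$$D^2G(X)[H,Y]=0\qquad\text{for every Hermitian tuple }Y. \tag{11}$$
This is a polynomial identity. By complexification it holds for all complex tridiagonal $X$, all $h\in\mathbb C^m$ and all complex $Y$.

If $d=2k+1$, let $Y$ have a single nonzero entry $y$, in position $(1,2)$. The only walk of length at most $d$ that contributes to (11) is
$$1,2,\dots,n,n,n-1,\dots,1.$$
If $d=2k$, then $n\ge3$, and we place $y$ in position $(1,3)$. The only contributing walk is then
$$1,3,\dots,n,n,n-1,\dots,1.$$
In either case the $d$ steps occupy distinct positions. So (11) says that $\Lambda$ vanishes at $d$ independently chosen vectors. Hence $\Lambda=0$, a contradiction. ■

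## 5. Convexity of complementarity functions

Let $\mathcal K\subseteq\mathbb R^n$ be a proper cone, that is, closed, convex, pointed and with nonempty interior. Let $\mathcal K^*$ be its dual, and put
$$\Gamma:=\{(x,y)\in\mathcal K\times\mathcal K^*:\langle x,y\rangle=0\}.$$
A *complementarity function* is a map $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^l$ whose zero set is $\Gamma$. We call it *cone-convex* if it is convex for the order of some proper cone in $\mathbb R^l$. It has an *error bound with exponent $\tau>0$* if
$$\operatorname{dist}(z,\Gamma)\le C\|\Phi(z)\|^\tau\qquad\text{for all }z\text{ near }0.$$
The scalar Fischer–Burmeister function is convex and has $\tau=1$. See [12] for more on convexity in the scalar case.

A polynomial that vanishes on the two nonnegative half-axes also vanishes at $(-1,0)$. By Theorem 3.1, no scalar complementarity function has a convex extension on a nonpolyhedral symmetric cone. We now allow arbitrary maps $\Phi$.

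**Lemma 5.1** *Let $\Phi$ be a cone-convex complementarity function. There is a finite concave function $\varphi$ on $\mathbb R^n\times\mathbb R^n$ that vanishes on $\Gamma$ and satisfies $\|\Phi\|\le\varphi$ on $\mathcal K\times\mathcal K^*$.*

*Proof* Let $\mathcal C$ be the cone in $\mathbb R^l$. Choose $\zeta$ with $\|w\|\le\langle\zeta,w\rangle$ for $w\in\mathcal C$, and put $\varphi:=-\langle\zeta,\Phi\rangle$. A point $(x,y)\in\mathcal K\times\mathcal K^*$ is the midpoint of $(2x,0)$ and $(0,2y)$, which lie in $\Gamma$. Hence $-\Phi(x,y)\in\mathcal C$, and the inequality follows. ■

**Theorem 5.1** *A proper cone $\mathcal K$ admits a cone-convex complementarity function having an error bound with exponent $1$ if and only if $\mathcal K$ is polyhedral.*

*Proof* Suppose that such a function exists. Let $\psi$ be a suitable positive multiple of the directional derivative $\varphi'(0;\cdot)$, with $\varphi$ from Lemma 5.1. Then $\psi$ is concave, positively homogeneous and Lipschitz, it vanishes on $\Gamma$, and
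$$\operatorname{dist}(z,\Gamma)\le\psi(z)\qquad\text{for all }z\in\mathcal K\times\mathcal K^*.$$

Let the unit vector $u$ span an exposed ray, say $\mathcal K\cap y^\perp=\mathbb R_+u$ with $y\in\mathcal K^*$. Let $(b_u,a)$ be a supergradient of $\psi$ at $(u,y)$. By homogeneity, this linear functional dominates $\psi$ and vanishes at $(u,y)$. Since $\psi(u,0)=\psi(0,y)=0$, we get $\langle b_u,u\rangle=\langle a,y\rangle=0$. Therefore
$$\operatorname{dist}((x,ty),\Gamma)\le\langle b_u,x\rangle\qquad(x\in\mathcal K,\ t>0).$$

Let $(x_t,y_t)\in\Gamma$ be a nearest point to $(x,ty)$. As $t\to\infty$, the vectors $x_t$ stay bounded and $y_t/t\to y$. So every cluster point of $x_t$ lies in $\mathbb R_+u$, and
$$\operatorname{dist}(x,\mathbb R_+u)\le\langle b_u,x\rangle\qquad(x\in\mathcal K).$$

For two such unit vectors $u\ne u'$, we have $\operatorname{dist}(u',\mathbb R_+u)\ge\frac12\|u-u'\|$. Hence
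$$\langle b_u-b_{u'},u'-u\rangle=\langle b_u,u'\rangle+\langle b_{u'},u\rangle\ge\|u-u'\|,$$
so $\|b_u-b_{u'}\|\ge1$. The vectors $b_u$ are bounded by the Lipschitz constant of $\psi$. Thus $\mathcal K$ has finitely many exposed rays. Straszewicz's theorem [17, Theorem 18.6], applied to a compact base, shows that $\mathcal K$ is polyhedral.

Conversely, let $\mathcal K$ be polyhedral. For $\mathcal K=\mathbb R_+$ take $\Phi=-\min(x,y)$, so assume that $n\ge2$. The set $\Gamma$ is a finite union of faces $\Gamma_j$ of $\Pi:=\mathcal K\times\mathcal K^*$. Write $\Gamma_j=\Pi\cap\ker\ell_j$ with $\ell_j$ linear and nonnegative on $\Pi$. For linearly independent $k_1,k_2\in\mathcal K$, put
$$\Phi(z):=\operatorname{dist}(z,\Pi)\,k_1-\mu(z)\,k_2,\qquad \mu:=\min_j\ell_j. \tag{12}$$
This map is $\mathcal K$-convex and vanishes on $\Gamma$. Hoffman's bound [11] gives
$$\operatorname{dist}(z,\Gamma_j)\le C\big(\operatorname{dist}(z,\Pi)+|\ell_j(z)|\big).$$
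Taking the minimizing index $j$, we obtain $\operatorname{dist}(z,\Gamma)\le C\|\Phi(z)\|$ for all $z$. ■

For symmetric cones, the loss caused by convexity can be stated exactly.

**Proposition 5.1** *Let $\mathcal K$ be a nonpolyhedral symmetric cone. Then*

(a) *no cone-convex complementarity function has an error bound with exponent $\tau>1/2$;*

(b) *some $\mathcal K$-convex complementarity function has an error bound with exponent $1/2$.*

*Proof* (a) Take $\iota$ and $c'$ from Lemma 2.1, fix a small $\epsilon>0$, and put $z_\theta:=\epsilon(\iota(q_\theta),c')\in\mathcal K\times\mathcal K$. Then $z_0\in\Gamma$. If $g$ is a supergradient of $\varphi$ at $z_0$, Lemma 5.1 gives
$$0\le\|\Phi(z_\theta)\|\le\langle g,z_\theta-z_0\rangle.$$
The right side is smooth in $\theta$ and attains its minimum $0$ at $\theta=0$, so it is $O(\theta^2)$.

On the other hand, the Jordan product is locally Lipschitz and vanishes on $\Gamma$, while $\|\iota(q_\theta)\circ c'\|\ge\frac12|\sin\theta\cos\theta|$. Hence $\operatorname{dist}(z_\theta,\Gamma)\ge|\theta|/C$ for small $\theta$. This forces $\tau\le1/2$.

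(b) Define $\Phi$ as in (12), with $\Pi=\mathcal K\times\mathcal K$ and
$$\mu(x,y):=\min\{\langle e-p,x\rangle+\langle p,y\rangle:p^2=p\}.$$
The function $\mu$ is concave, Lipschitz and nonnegative on $\Pi$. It vanishes on $\Gamma$, as we see by taking $p$ to be the support of $x$.

Let $z=(x,y)\in\Pi$ and let $p$ attain the minimum. Let $x'$ be the Peirce component of $x$ in $V(p,1)$, and $y'$ that of $y$ in $V(p,0)$. Then $(x',y')\in\Gamma$, and
$$\|x-x'\|^2\le2\langle e-p,x^2\rangle\le2\|x\|\,\langle e-p,x\rangle.$$
Adding the corresponding estimate for $y$ gives $\operatorname{dist}(z,\Gamma)^2\le2\|z\|\,\mu(z)$.

For a general $z$, apply this to the projection of $z$ onto $\Pi$. Since $\mu$ is Lipschitz and $\operatorname{dist}(z,\Pi)\le\|z\|$, we obtain $\operatorname{dist}(z,\Gamma)^2\le C\|z\|\,\|\Phi(z)\|$. ■

We end with a point that our method leaves open. The logarithm in Theorem 3.2 comes only from the factor $S-\frac18$ in its proof, which is absent when $m=1$.

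**Question 5.1** *Can the remainder in Theorem 3.2 be replaced by $O(\|\mathbf x\|^3)$ for every $m$?*
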